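\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mA}{{\bf A}}
\newcommand{\mB}{{\bf B}}
\newcommand{\mC}{{\bf C}}
\newcommand{\mD}{{\bf D}}
\newcommand{\mH}{{\bf H}}
\newcommand{\mI}{{\bf I}}
\newcommand{\mM}{{\bf M}}
\newcommand{\mP}{{\bf P}}
\newcommand{\mS}{{\bf S}}
\newcommand{\mW}{{\bf W}}
\newcommand{\mZ}{{\bf Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
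\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Successive Over-Relaxation with Adaptive Sampling Attains Young's Rate\\ on Every Positive Definite System, up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that an over-relaxed sketch-and-project method can be accelerated through the order of its updates. We introduce an adaptive sampling rule that accumulates each sketched residual over time and selects a sketch when its \emph{accumulated residual} crosses a random threshold. The iterate changes only by ordinary relaxed steps with a single parameter $\omega<2$. There is no momentum and no averaging, and the error never increases.

Consider a consistent system of rank at most $d$ and finitely many sketches of size $\tau\le d$ whose max-distance constant $\sigma_\infty$ is positive. With a suitable $\omega$, the rule halves the mean squared error in $O(d+\tau\sqrt d/\sigma_\infty)$ iterations, up to a squared logarithm. The guarantee for the max-distance rule, whose iterations have the same order of cost, is $O(1/\sigma_\infty^2)$. In particular, the square-root speed-up that Young proved for successive over-relaxation on consistently ordered matrices holds, up to logarithms, for every symmetric positive definite matrix once the order is chosen adaptively.

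We also give lower bounds for halving the squared error from a worst-case starting point. On every system, $\Omega(1/\sigma_\infty^2)$ iterations are needed by every rule without over-relaxation, and by i.i.d.\ sampling with any relaxation in $[0,2]$. For $\tau=1$ and $\sigma_\infty\le1/\sqrt d$, there are systems on which no rule and no relaxation in $[0,2]$ improves our bound by more than logarithmic factors.
\end{abstract}

\section{Introduction}

Our subject is the iterative solution of a consistent linear system
\begin{equation}\label{eq:system}
\mA x=b,\qquad \mA\in\R^{m\times n},\quad b\in\R^m.
\end{equation}
A symmetric positive definite matrix $\mB\in\R^{n\times n}$ defines the norm $\norm{x}_\mB^2\eqdef\ip{\mB x}{x}$, and $x^*$ denotes the solution of smallest $\mB$--norm.

Relaxation methods work on one equation, or a few, at a time. At each step they decide which equations to treat and how far to move. Adaptive sampling concerns the first decision and over-relaxation the second. We prove that the two together give a square-root speed-up that neither gives alone.

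\subsection{Successive over-relaxation}\label{sec:sor}

Suppose that $\mA$ is symmetric positive definite with diagonal $\mD$, and let $\mu\eqdef\lambda_{\min}(\mD^{-1/2}\mA\mD^{-1/2})\in(0,1]$. Given an index $i_k$ and a parameter $\omega\in(0,2)$, successive over-relaxation (SOR) sets
\begin{equation}\label{eq:sor}
x^{k+1}=x^k-\omega\,\frac{(\mA x^k-b)_{i_k}}{\mA_{i_ki_k}}\,\mI_{:i_k},
\end{equation}
where $\mI_{:i}$ is the $i$th coordinate vector. The case $\omega=1$ is the Gauss--Seidel method.

Young~\cite{Young} found the spectrum of the cyclic iteration when $\mA$ is consistently ordered, a condition on its pattern of nonzeros. His formula shows that, for $\omega\in[3/2,2)$, one minus the spectral radius of a sweep is of order
\begin{equation}\label{eq:young}
\min\left\{\frac{\mu}{2-\omega},\;2-\omega\right\}.
\end{equation}
The best $\omega$ therefore needs on the order of $1/\sqrt\mu$ sweeps per digit, against $1/\mu$ for Gauss--Seidel. The theory extends to some other structured classes~\cite{Varga}. It does not extend to all positive definite matrices, even in dimension three (see Theorem~\ref{thm:sweeps}).

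\subsection{Relaxed sketch-and-project methods}

The sketch-and-project framework of Gower and Richt\'arik~\cite{GR} contains Gauss--Seidel, the Kaczmarz method, coordinate descent for least squares, and their block versions. Fix sketching matrices $\mS_1,\dots,\mS_q\in\R^{m\times\tau}$. The relaxed update~\cite{RT} is
\begin{equation}\label{eq:update}
x^{k+1}=x^k-\omega\,\mB^{-1}\mA^\top\mH_{i_k}(\mA x^k-b),\qquad
\mH_i\eqdef\mS_i(\mS_i^\top\mA\mB^{-1}\mA^\top\mS_i)^\dagger\mS_i^\top .
\end{equation}
For $\omega=1$ it projects $x^k$, in the $\mB$--norm, onto the solutions of $\mS_{i_k}^\top\mA x=\mS_{i_k}^\top b$. For $\omega=2$ it reflects $x^k$ through them. Taking $\mB=\mA$ and $\mS_i=\mI_{:i}$ gives~\eqref{eq:sor}.

\subsection{Sampling of indices}

\subsubsection{Fixed and shuffled orders}

Linear rates under independent sampling were proved in~\cite{SV,LL,GR}. Random reorderings of SOR are analyzed in~\cite{OZ}, and the worst-case behavior of cyclic orders in~\cite{SY,YD}. For general matrices these rates scale with $\mu$, or its analogue, rather than with its square root.

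\subsubsection{Adaptive sampling}

Greedy selection goes back at least to~\cite{MS}, and has been analyzed for subspace correction, coordinate descent and the Kaczmarz method in~\cite{GO,Nutini15,Nutini16}. Randomized rules that favor large residuals are studied in~\cite{BW,HM,Stein1,Coleman}.

Gower, Molitor, Moorman and Needell~\cite{GMMN} developed adaptive sampling for general sketch-and-project methods, and their paper is our starting point. Among the rules they compare, the best guarantee belongs to the max-distance rule. It contracts the squared error by $1-\sigma_\infty^2$ per iteration, with $\sigma_\infty$ as in~\eqref{eq:sigma} below. They observe that an optimal adaptive rule would have to account for the effect of each choice on later iterates, and they leave such rules aside.

An analysis of a single step cannot improve on $1-\sigma_\infty^2$. It cannot detect a benefit from over-relaxation either, since it yields the factor $1-\omega(2-\omega)\sigma_\infty^2$.

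\subsubsection{Acceleration by other means}

The usual way to obtain a square-root rate is to add momentum to the update~\cite{Nesterov,LS,LW,GHRS}. This has been combined with greedy selection in~\cite{Locatello,LFM}. Gradient descent can be partly accelerated by occasional long steps that may increase the error~\cite{AP}. Random reflections followed by averaging are studied in~\cite{Stein2}, with a rate of the same order as randomized Kaczmarz. We keep the update~\eqref{eq:update} and change only the sampling rule.

\section{Contributions}

To our knowledge, this is the first sampling rule proved to give the plain relaxed iteration a square-root rate without a structural assumption on the matrix.

\subsection{Key quantity: Accumulated residual}

The rules in~\cite{GMMN} look at the sizes of the current sketched residuals. Ours keeps a weighted running sum of each sketched residual, signs included. A small residual that keeps its direction eventually triggers an update. The rule is described in Section~\ref{sec:rule}.

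\subsection{A square-root rate}

Assume that $\sigma_\infty>0$, and let $d\ge\max\{\rank\mA,\tau\}$. For every $\omega\in[3/2,2)$, Theorem~\ref{thm:main} shows that the relative mean squared error after $k$ iterations is at most $2\exp(-\gamma k)$, where
\[
\gamma=\frac{c}{\Lambda^2}\min\left\{\frac{\sigma_\infty^2}{\tau^2(2-\omega)},\;\frac{2-\omega}{d}\right\},
\qquad \Lambda=\log\frac{2qd}{\sigma_\infty(2-\omega)},
\]
and $c>0$ is an absolute constant. For SOR we have $\tau=1$, $d=n$ and $\sigma_\infty^2\ge\mu/n$. The rate per $n$ iterations is then at least $c/\Lambda^2$ times Young's expression~\eqref{eq:young}, for every positive definite matrix.

The best $\omega$ gives $O(d+\tau\sqrt d/\sigma_\infty)$ iterations per digit, up to a squared logarithm (Corollary~\ref{cor:tuned}). If $\omega$ may vary between runs, the same count holds up to logarithms with no knowledge of $\sigma_\infty$ (Corollary~\ref{cor:free}).

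\subsection{Lower bounds}

Section~\ref{sec:lower} bounds the number of iterations needed to halve the squared error from a worst-case starting point. On every system, a rule that uses relaxation parameters at most $\omega$ needs $\Omega((2-\omega)/\sigma_\infty^2)$ iterations, even with unlimited lookahead. Thus, for $\tau=1$ and $3/2\le\omega\le2-\sigma_\infty\sqrt d$, our rule is optimal on every system up to a factor $O(\Lambda^2)$. We also show that i.i.d.\ sampling never accelerates, that sweeps of bounded length fail on a $3\times3$ family, and that the factor $\sqrt d$ is needed in the worst case.

\subsection{Efficient implementations}

With the precomputations of~\cite{GMMN}, an iteration costs $O(\tau^2q+\tau n)$ operations, as it does for the adaptive rules given there. For SOR on a matrix with at most $r$ nonzeros per row, the amortized cost is $O(r\log 2n)$.

\subsection{Borrowed ideas and limitations}

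The random thresholds come from event-driven Monte Carlo. For $\omega=2$ and $\tau=1$, the process behind our rule is the local bouncy particle sampler without refreshment~\cite{PW,BVD}, with the error in the role of the velocity; see also~\cite{BFR}. Lemma~\ref{lem:density} adapts the invariance argument for these samplers to inelastic bounces. Lemma~\ref{lem:virial} is the virial identity of mechanics. The new step is to combine the two to show that the relaxed steps are long on average, from any starting point and without any mixing estimate. The lower bounds adapt the hybrid argument of~\cite{BBBV} and the union bound for projections of~\cite{Gao}.

Our results concern orders of growth in exact arithmetic. The proof gives $c=2^{-40}$, which we have not tried to improve, and we report no experiments. Momentum methods already reach $O(n/\sqrt\mu)$ coordinate steps per digit without our logarithms~\cite{LS}. What we add is that the SOR update itself suffices.

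\section{Notation}

We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\log$ for the natural logarithm, and $a^\pm=\max\{\pm a,0\}$. As in~\cite{GMMN}, choose square matrices $\mC_i$ with $\mC_i\mC_i^\top=(\mS_i^\top\mA\mB^{-1}\mA^\top\mS_i)^\dagger$. The \emph{sketched residuals} and the \emph{error} are
\[
R_i^k\eqdef\mC_i^\top\mS_i^\top(\mA x^k-b)\in\R^\tau,\qquad e^k\eqdef\mB^{1/2}(x^k-x^*).
\]
Thus $\norm{e^k}=\norm{x^k-x^*}_\mB$. Put
\[
\mW_i\eqdef\mC_i^\top\mS_i^\top\mA\mB^{-1/2},\qquad \mZ_i\eqdef\mW_i^\top\mW_i,\qquad V\eqdef\Range(\mB^{-1/2}\mA^\top).
\]
The matrix $\mZ_i$ is the orthogonal projection onto $\Range(\mB^{-1/2}\mA^\top\mS_i)\subset V$ and has rank at most $\tau$. We have $R_i^k=\mW_ie^k$, and $\norm{\mW_iv}=\norm{\mZ_iv}$ for all $v$. The max-distance constant of~\cite{GMMN} is
\begin{equation}\label{eq:sigma}
\sigma_\infty\eqdef\min_{v\in V,\ \norm v=1}\ \max_{1\le i\le q}\norm{\mZ_iv}\in[0,1].
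\end{equation}

\begin{assumption}\label{ass}
The system~\eqref{eq:system} is consistent, $\mA\ne0$, $\sigma_\infty>0$, and $x^0\in\Range(\mB^{-1}\mA^\top)$.
\end{assumption}

This assumption is in force throughout. The condition $\sigma_\infty>0$ says that the sketched systems together are equivalent to~\eqref{eq:system}. Since $x^*\in\Range(\mB^{-1}\mA^\top)$, the last condition says that $e^0\in V$. We fix an integer $d\ge\max\{\rank\mA,\tau\}$, so that $\dim V\le d$.

\subsection{Organization}

Section~\ref{sec:geometry} explains the geometry behind the rule, and Section~\ref{sec:rule} defines it. Section~\ref{sec:conv} proves the rate, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:cost} counts operations, and Section~\ref{sec:special} specializes the results to SOR, Kaczmarz and coordinate descent.

\section{Geometric viewpoint and motivational analysis}\label{sec:geometry}

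We begin with the relaxed form of the progress identity in~\cite{GMMN}; see also~\cite{RT}.

\begin{lemma}\label{lem:progress}
The update~\eqref{eq:update} satisfies $e^{k+1}=(\mI-\omega\mZ_{i_k})e^k\in V$ and
\begin{equation}\label{eq:progress}
\norm{e^{k+1}}^2=\norm{e^k}^2-\omega(2-\omega)\norm{\mZ_{i_k}e^k}^2.
\end{equation}
Moreover, $\norm{\mI-\omega\mZ_i}\le1$ for $\omega\in[0,2]$.
\end{lemma}

\begin{proof}
Subtract $x^*$ from~\eqref{eq:update}, use $b=\mA x^*$, and multiply by $\mB^{1/2}$. This gives the recursion, because $\mZ_i=\mB^{-1/2}\mA^\top\mH_i\mA\mB^{-1/2}$. The other claims follow from $\mZ_i^2=\mZ_i=\mZ_i^\top$.
\end{proof}

Over-relaxation reduces the factor $\omega(2-\omega)$ in~\eqref{eq:progress}, so it can help only by making later residuals much larger. To see how this can happen, take two lines in the plane that meet at a small angle $\alpha$. Alternating projections need on the order of $\alpha^{-2}$ steps. A pair of reflections instead rotates the error by $2\alpha$. After about $\alpha^{-1}$ reflections the error points away from both lines and is easy to remove. The same rotation counts the bounces of a billiard ball in a thin wedge~\cite{Galperin}.

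This suggests treating the error as the \emph{velocity} of a particle that moves in a container and bounces off its walls. Given flight times $t_k\ge0$, define the position by
\begin{equation}\label{eq:position}
y^{k+1}=y^k+t_ke^k.
\end{equation}
Let $\nu_i(y)\eqdef\mZ_iy/\norm{\mZ_iy}$, with $\nu_i(y)=0$ if $\mZ_iy=0$. Define the \emph{impact speed}
\[
\rho_k\eqdef\ip{\nu_{i_k}(y^{k+1})}{e^k},\qquad\text{so that}\qquad |\rho_k|\le\norm{\mZ_{i_k}e^k}.
\]

\begin{lemma}\label{lem:virial}
If $y^0=0$, then for any indices and flight times,
\begin{equation}\label{eq:virial}
\sum_{k=0}^{N-1}t_k\norm{e^k}^2=\ip{y^N}{e^N}+\omega\sum_{k=0}^{N-1}\norm{\mZ_{i_k}y^{k+1}}\,\rho_k .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:progress} and~\eqref{eq:position},
\[
\ip{y^{k+1}}{e^{k+1}}=\ip{y^{k+1}}{e^k}-\omega\ip{\mZ_{i_k}y^{k+1}}{e^k}
=\ip{y^k}{e^k}+t_k\norm{e^k}^2-\omega\norm{\mZ_{i_k}y^{k+1}}\rho_k .
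\]
Sum over $k$.
\end{proof}

By~\eqref{eq:sigma}, the container $\{y\in V:\max_i\norm{\mZ_iy}\le L\}$ lies in a ball of radius $L/\sigma_\infty$. This is where the first power of $\sigma_\infty$ enters. If the particle stays inside for a long time, then~\eqref{eq:virial} forces the sum of its impact speeds to be large. That sum could still consist of a great many tiny impacts, which would make little progress in~\eqref{eq:progress}. We prevent this by making the walls soft and random.

\section{Selection rule}\label{sec:rule}

\subsection{The accumulated-residual rule}

The position $y$ involves the unknown $x^*$. However, $s_i=\mW_iy$ is a weighted sum of past sketched residuals, and so it is available. Algorithm~\ref{alg} lets every $s_i$ move at the velocity $R_i^k$ until one of them crosses a random threshold. The sums are cleared every $N$ iterations, which leaves the iterate unchanged.

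\begin{algorithm}[ht]
\caption{Accumulated-Residual Sketch-and-Project}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $x^0$, $\mA$, $b$, $\mB$, sketches $\mS_1,\dots,\mS_q$, relaxation $\omega\in[3/2,2)$, cycle length $N$
\For{$k=0,1,2,\dots$}
\State if $R_i^k=0$ for all $i$, stop and return $x^k$
\State if $N$ divides $k$, set $s_i=0\in\R^\tau$ for all $i$
\State draw independent exponential random variables $\xi_1,\dots,\xi_q$ of mean one
\State set $\theta_i=\infty$ if $R_i^k=0$, and otherwise let $\theta_i$ be the largest solution $\theta$ of
\Statex \hspace{5em}$\cosh\norm{s_i+\theta R_i^k}=\min_{t\ge0}\cosh\norm{s_i+tR_i^k}+q\,\xi_i$
\State $i_k=\argmin_i\theta_i$ and $t_k=\theta_{i_k}$
\State $s_i\leftarrow s_i+t_kR_i^k$ for all $i$
\State $x^{k+1}=x^k-\omega\mB^{-1}\mA^\top\mH_{i_k}(\mA x^k-b)$
\EndFor
\end{algorithmic}
\end{algorithm}

A closed form for $\theta_i$ is given in~\eqref{eq:closed}. Each $\mI-\omega\mZ_i$ is invertible, so if $e^0\ne0$ then all $e^k$ are nonzero. Since $\sigma_\infty>0$, all $t_k$ are then finite.

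\subsection{Distribution of the selected index}

For $y,e\in V$ define
\[
U_i(y)\eqdef\frac{\cosh\norm{\mZ_iy}}{q},\qquad U\eqdef\sum_{i=1}^qU_i,\qquad
g_i(y,e)\eqdef\ip{\nabla U_i(y)}{e},\qquad G^\pm\eqdef\sum_{i=1}^qg_i^\pm .
\]
Each $U_i$ is convex. It is also smooth, since $\cosh z$ is a power series in $z^2$. Its gradient is
\begin{equation}\label{eq:grad}
\nabla U_i(y)=w_i(y)\,\nu_i(y),\qquad w_i(y)\eqdef\frac{\sinh\norm{\mZ_iy}}{q}\le U_i(y).
\end{equation}
During the first cycle, iteration $k$ starts with $s_i=\mW_iy^k$, where $y^0=0$ and $y^k$ follows~\eqref{eq:position}.

\begin{lemma}\label{lem:law}
Let $k<N$. Conditionally on the past and on $(y^k,e^k)=(y,e)$, the pair $(t_k,i_k)$ has density
\begin{equation}\label{eq:law}
(t,i)\longmapsto g_i^+(y+te,e)\exp\left(-\int_0^tG^+(y+ze,e)\,dz\right).
\end{equation}
In particular, $\rho_k>0$ almost surely.
\end{lemma}

\begin{proof}
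The function $t\mapsto U_i(y+te)$ is convex, with derivative $g_i(y+te,e)$. Hence $\int_0^tg_i^+(y+ze,e)\,dz$ vanishes until this function reaches its minimum over $[0,\infty)$, and afterwards equals its excess over that minimum. So $\theta_i$ is the time at which the integral reaches $\xi_i$, and
\[
\Prob[\theta_i>t]=\exp\left(-\int_0^tg_i^+(y+ze,e)\,dz\right).
\]
The $\theta_i$ are independent, which gives~\eqref{eq:law}. The last claim follows from~\eqref{eq:grad}.
\end{proof}

The density~\eqref{eq:law}, together with~\eqref{eq:position} and Lemma~\ref{lem:progress}, defines a Markov chain $(y^k,e^k)$ from any initial pair in $V\times(V\setminus\{0\})$. We call it the \emph{particle chain}.

The chain has a standard construction in continuous time. Take independent Poisson point processes $\Pi_1,\dots,\Pi_q$ of unit intensity on $(0,\infty)^2$. Let $y(t)$ move with velocity $e(t)$. Index $i$ \emph{fires} at time $t$ if $\Pi_i$ has a point $(t,h)$ with $h\le g_i^+(y(t),e(t-))$, and the velocity is then multiplied by $\mI-\omega\mZ_i$. The waiting time and the index of each firing have conditional density~\eqref{eq:law}, so the states just after the firings form the particle chain.

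\section{Convergence}\label{sec:conv}

We first show that the particle stays in a container with $L=O(\Lambda)$. We prove this for a random initial state, and then transfer it to the actual initial state by a coupling. Finally we use Lemma~\ref{lem:virial} to obtain the rate.

\subsection{Important constants}

Fix $\omega\in[3/2,2)$ and a lower bound $\sigma\in(0,\sigma_\infty]$. Set $\eps\eqdef2-\omega$, and choose
\begin{equation}\label{eq:params}
\Lambda\ge\log\frac{2qd}{\sigma\eps},\qquad N=\left\lceil\frac{d\Lambda}{\tau\eps}\right\rceil .
\end{equation}
The following constants appear only in the analysis:
\[
X\eqdef\exp(\Lambda),\quad u\eqdef256\,d\Lambda,\quad L\eqdef5\Lambda,\quad T\eqdef\frac{3NL}{\sigma},\quad \zeta\eqdef X^{-16},\quad J\eqdef(\omega-1)^{-(\tau+1)} .
\]

\begin{lemma}\label{lem:constants}
The following hold.
\begin{enumerate}
\item[(a)] $X\ge4qd/\sigma\ge4$, $\ \tau\eps N\le2d\Lambda$, $\ N\le X^2/2$, $\ 2qu\le X^5$, $\ 1\le T\le X^4$, and $J^N\le X^{8d}$.
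\item[(b)] $\norm{\nabla^2U_i(y)}\le U_i(y)$. If $\norm{y-y'}\le1/2$, then $U_i(y')\le2U_i(y)$.
\item[(c)] For $y\in V$ we have $U(y)\ge\sigma\norm y/q$. If also $U(y)\le u$, then $\max_i\norm{\mZ_iy}\le L$ and $\norm y\le L/\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim follows from $\eps\le1/2$, and gives $1\le\Lambda\le X/2$. Since $\tau\le d$, we have $d\Lambda/(\tau\eps)\ge1$, so $N\le2d\Lambda/(\tau\eps)$. Thus $N\le N/\sigma\le X\Lambda\le X^2/2$, and $T=15\Lambda N/\sigma\le4X^3\le X^4$. Next, $2qu=512\,qd\Lambda\le64X^2\le X^5$. Finally, $\log J=-(\tau+1)\log(1-\eps)\le4\tau\eps$, so $N\log J\le8d\Lambda$.

(b) With $z=\norm{\mZ_iy}$, every eigenvalue of $q\nabla^2U_i(y)$ is $\cosh z$, $(\sinh z)/z$ or $0$. By~\eqref{eq:grad}, $\log U_i$ is $1$-Lipschitz, and $\exp(1/2)<2$.

(c) Some index has $\norm{\mZ_iy}\ge\sigma\norm y$, and $\cosh z\ge z$. If $U(y)\le u$, then $\norm{\mZ_iy}\le\log(2qu)\le5\Lambda$ for every $i$.
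\end{proof}

\subsection{A randomly started particle}

Densities below are with respect to Lebesgue measure on $V$.

\begin{lemma}\label{lem:density}
Let $e^0\in V$ be a unit vector. Start a particle chain $(\tilde y^k,\tilde e^k)$ with $\tilde y^0$ and $\tilde e^0-e^0$ independent and uniform in the ball of radius $\zeta$ about the origin of $V$. Then
\[
\Prob\left[\max_{0\le k\le N}U(\tilde y^k)\ge\frac u2\right]\le\frac18 .
\]
\end{lemma}

\begin{proof}
Let $v$ be the volume of that ball. Let $h_k(y,e)$ be the density of $(\tilde y^k,\tilde e^k)$, and let $F_k(y,e,i)$ be the density of $(\tilde y^{k+1},\tilde e^k,\tilde\imath_k)$, where $\tilde\imath_k$ is the selected index. We show by induction that these densities exist and that
\begin{equation}\label{eq:flux}
F_k(y,e,i)\le v^{-2}J^k\,g_i^+(y,e)\exp(-U(y)).
\end{equation}

Since $G^+-G^-=\ip{\nabla U}{e}$, we have
\[
U(y)-U(y-te)=\int_0^t(G^+-G^-)(y-ze,e)\,dz .
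\]
Translating the position in~\eqref{eq:law} and using this identity gives
\begin{align}
F_k(y,e,i)&=g_i^+(y,e)\int_0^\infty h_k(y-te,e)\exp\left(-\int_0^tG^+(y-ze,e)\,dz\right)dt\nonumber\\
&=g_i^+(y,e)\exp(-U(y))\int_0^\infty h_k(y-te,e)\exp\left(U(y-te)-\int_0^tG^-(y-ze,e)\,dz\right)dt.\label{eq:flight}
\end{align}

For $k=0$, the density $h_0$ equals $v^{-2}$ on its support, where $\exp(U)\le\exp(\cosh\zeta)\le3$. The set of $t$ for which $(y-te,e)$ lies in the support has length at most $2\zeta/(1-\zeta)\le1/3$. This proves~\eqref{eq:flux} for $k=0$.

Suppose that~\eqref{eq:flux} holds for $k$. Let $\mM_i$ be the restriction of $\mI-\omega\mZ_i$ to $V$. Then $|\det\mM_i|\ge(\omega-1)^\tau$. The map $\mM_i$ is symmetric and multiplies $\nabla U_i(y)\in\Range(\mZ_i)$ by $-(\omega-1)$, so
\[
g_i^+(y,\mM_i^{-1}e)=\frac{g_i^-(y,e)}{\omega-1}.
\]
A change of variables now gives
\[
h_{k+1}(y,e)=\sum_{i=1}^q\frac{F_k(y,\mM_i^{-1}e,i)}{|\det\mM_i|}\le v^{-2}J^{k+1}G^-(y,e)\exp(-U(y)).
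\]
Insert this into~\eqref{eq:flight} with $k+1$ in place of $k$. The factors involving $U(y-te)$ cancel, and
\[
\int_0^\infty G^-(y-te,e)\exp\left(-\int_0^tG^-(y-ze,e)\,dz\right)dt\le1 .
\]
This proves~\eqref{eq:flux} for $k+1$.

We now integrate~\eqref{eq:flux}. Lemma~\ref{lem:progress} gives $\norm{\tilde e^k}\le2$, and for $\norm e\le2$ we have $G^+\le2U$ by~\eqref{eq:grad}. Also $2U\exp(-U/4)\le3$. So where $U(y)\ge u/2$, Lemma~\ref{lem:constants}(c) gives
\[
G^+(y,e)\exp(-U(y))\le3\exp\left(-\frac u4\right)\exp\left(-\frac{\sigma\norm y}{4q}\right).
\]
Write $d_0=\dim V\le d$. The ball $\{\norm e\le2\}$ has volume $v(2/\zeta)^{d_0}$, and
\[
\int_V\exp\left(-\frac{\sigma\norm y}{4q}\right)dy=v\,d_0!\left(\frac{4q}{\sigma\zeta}\right)^{d_0}.
\]
Since $U(\tilde y^0)<u/2$, a union bound over $k$ and Lemma~\ref{lem:constants}(a) bound the probability in the statement by
\[
3N\,J^N\exp\left(-\frac u4\right)\left(\frac{8qd}{\sigma\zeta^2}\right)^d\le X^3\,X^{8d}\,X^{-64d}\,X^{34d}\le\frac18. \qedhere
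\]
\end{proof}

\subsection{Confinement from an arbitrary starting point}

Algorithm~\ref{alg} starts from a single point, so Lemma~\ref{lem:density} does not apply to it directly. However, relaxed projections do not expand distances. Two particles that start very close therefore stay close for as long as they fire together, and they are likely to fire together.

\begin{lemma}\label{lem:confine}
If $y^0=0$ and $\norm{e^0}=1$, then
\[
\Prob\left[\norm{e^N}^2\ge\tfrac12\ \text{ and }\ \max_{0\le k\le N}U(y^k)>u\right]\le\frac14 .
\]
\end{lemma}

\begin{proof}
Construct this chain and the chain of Lemma~\ref{lem:density} in continuous time from the same processes $\Pi_i$, with $(\tilde y^0,\tilde e^0)$ independent of them. Let $\Theta$ be the first time $t$ at which the original chain has fired $N$ times, or $\norm{e(t)}^2<1/2$, or $U(y(t))\ge u$. Since $U(0)=1$ and $y(t)$ is continuous, $U(y(t))\le u$ on $[0,\Theta]$. On the event in the statement, $U(y(\Theta))=u$.

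Before $\Theta$ the particle makes at most $N$ straight flights. They have speed at least $1/\sqrt2$ and lie in a ball of radius $L/\sigma$. Hence $\Theta\le2\sqrt2NL/\sigma\le T$.

Let $\Theta'$ be the first time at which an index fires in one chain and not in the other. For $t<\min\{\Theta,\Theta'\}$ both velocities have been multiplied by the same matrices, each of norm at most one. Therefore
\begin{equation}\label{eq:close}
\norm{\tilde e(t)-e(t)}\le\zeta,\qquad\norm{\tilde y(t)-y(t)}\le\zeta(1+T)\le\tfrac12 .
\end{equation}
At such times, \eqref{eq:grad} and Lemma~\ref{lem:constants}(b) give
\begin{align*}
\sum_i\big|g_i^+(y,e)-g_i^+(\tilde y,\tilde e)\big|
&\le\sum_i\Big(\norm{\nabla U_i(y)-\nabla U_i(\tilde y)}\,\norm e+\norm{\nabla U_i(\tilde y)}\,\norm{e-\tilde e}\Big)\\
&\le2U(y)\,\zeta(2+T)\le6u\zeta T .
\end{align*}
The chains separate only at a point of some $\Pi_i$ whose height lies between the two firing rates of index $i$. The expected number of such points up to time $\min\{\Theta,\Theta'\}$ is the expected time integral of the sum just bounded. Hence
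\[
\Prob[\Theta'\le\Theta]\le6u\zeta T^2\le3X^{5-16+8}\le\tfrac18 .
\]

Suppose that $\Theta'>\Theta$ and $U(y(\Theta))=u$. By~\eqref{eq:close}, continuity and Lemma~\ref{lem:constants}(b), we have $U(\tilde y(\Theta))\ge u/2$. The point $\tilde y(\Theta)$ lies on one of the first $N$ flights of the second chain. As $U$ is convex, $U(\tilde y^k)\ge u/2$ at an endpoint of that flight. By Lemma~\ref{lem:density} this has probability at most $1/8$. Adding the two probabilities proves the lemma.
\end{proof}

\subsection{The rate of the accumulated-residual rule}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $d\ge\max\{\rank\mA,\tau\}$, $\sigma\in(0,\sigma_\infty]$ and $\omega\in[3/2,2)$. Choose $\Lambda$ and $N$ as in~\eqref{eq:params}. Along Algorithm~\ref{alg} the error $\norm{x^k-x^*}_\mB$ never increases, and for all $k\ge0$,
\[
\E\norm{x^k-x^*}_\mB^2\le2\exp(-\gamma k)\norm{x^0-x^*}_\mB^2,\qquad
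\gamma\eqdef\frac{c}{\Lambda^2}\min\left\{\frac{\sigma^2}{\tau^2(2-\omega)},\;\frac{2-\omega}{d}\right\},
\]
where $c=2^{-40}$.
\end{theorem}

\begin{proof}
Monotonicity follows from Lemma~\ref{lem:progress}. We analyze the first cycle. Multiplying $e^0$ by a positive number divides all flight times by that number, and changes neither the positions nor the indices. We may therefore assume that $\norm{e^0}=1$. Put
\[
\Gamma\eqdef uL=1280\,d\Lambda^2,\qquad
\rho_*\eqdef\min\left\{\frac{\sigma N}{64\Gamma},\;\frac1{\sqrt{32\Gamma}}\right\},\qquad
t_*\eqdef\frac1{8u\rho_*},\qquad
\Delta\eqdef\frac{\eps N\rho_*^2}{64}.
\]
Since $\eps N\le2d\Lambda$ and $\rho_*^2\le1/(32\Gamma)$, we have $\Delta\le1/2$.

Call iteration $k$ \emph{weak} if $t_k\le t_*$, $\rho_k\le\rho_*$ and $U(y^{k+1})\le u$. By~\eqref{eq:grad}, the density~\eqref{eq:law} is at most $w_i(y+te)\rho_*$ at any pair $(t,i)$ that makes the iteration weak. So the conditional probability of a weak iteration is at most
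\[
\int_0^{t_*}\mathbf 1\{U(y+te)\le u\}\sum_{i=1}^qw_i(y+te)\,\rho_*\,dt\le u\rho_*t_*=\frac18 .
\]
By Markov's inequality, the probability that at least $N/2$ of the $N$ iterations are weak is at most $1/4$. Hence, with probability at least $1/2$, fewer than $N/2$ iterations are weak and the event of Lemma~\ref{lem:confine} does not occur. We claim that in this case
\begin{equation}\label{eq:claim}
\norm{e^N}^2\le1-\Delta .
\end{equation}

This is clear if $\norm{e^N}^2<1/2$. Otherwise $1/2\le\norm{e^k}^2\le1$ and $U(y^k)\le u$ for all $k\le N$. Let $S\eqdef\sum_{k<N}\rho_k$, and recall that $\rho_k>0$. Lemmas~\ref{lem:virial} and~\ref{lem:constants}(c) give
\[
\sum_{k<N}t_k\le\frac{2L}{\sigma}+4LS .
\]
Every iteration that is not weak has $\rho_k>\rho_*$ or $t_k>t_*$. Therefore
\[
\frac N2\le\frac S{\rho_*}+\frac1{t_*}\sum_{k<N}t_k
\le\frac S{\rho_*}+\frac{16\Gamma\rho_*}{\sigma}+32\Gamma\rho_*S
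\le\frac{2S}{\rho_*}+\frac N4,
\]
where the last step uses both bounds in the definition of $\rho_*$. Thus $S\ge N\rho_*/8$. By~\eqref{eq:progress} and the Cauchy--Schwarz inequality,
\[
1-\norm{e^N}^2\ge\eps\sum_{k<N}\rho_k^2\ge\frac{\eps S^2}{N}\ge\Delta,
\]
which proves~\eqref{eq:claim}.

Since $\norm{e^N}\le1$ always, we obtain $\E\norm{e^N}^2\le1-\Delta/2$. From $N\ge d\Lambda/(\tau\eps)$,
\[
\frac{\Delta}{2N}=\frac{\eps\rho_*^2}{128}\ge\frac1{128\,\Lambda^2}\min\left\{\frac{\sigma^2}{81920^2\,\tau^2\eps},\;\frac{\eps}{40960\,d}\right\}\ge\gamma .
\]
Every cycle starts with $s_i=0$, so the same bound applies to it conditionally on its first iterate. Hence $\E\norm{e^{jN}}^2\le\exp(-\gamma jN)\norm{e^0}^2$ for all $j\ge0$. For other $k$, use monotonicity and $\exp(\gamma N)\le\exp(\Delta/2)\le2$.
\end{proof}

\subsection{Choosing the relaxation parameter}

Balancing the two terms in $\gamma$ gives the square-root rate.

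\begin{corollary}\label{cor:tuned}
In Theorem~\ref{thm:main}, take $2-\omega=\eps_*\eqdef\min\{1/2,\ \sigma\sqrt d/\tau\}$ and $\Lambda=\log(2qd/(\sigma\eps_*))$. For $\delta\in(0,1/2]$, the bound $\E\norm{x^k-x^*}_\mB^2\le\delta\norm{x^0-x^*}_\mB^2$ holds after
\[
O\left(\Big(d+\frac{\tau\sqrt d}{\sigma}\Big)\log^2\frac{2qd}{\sigma}\,\log\frac1\delta\right)
\]
iterations.
\end{corollary}

\begin{proof}
Since $\eps_*^2\le\sigma^2d/\tau^2$, the minimum in $\gamma$ is $\eps_*/d$. Moreover $d/\eps_*=\max\{2d,\tau\sqrt d/\sigma\}$. Finally, $1/\eps_*\le\max\{2,\sqrt d/\sigma\}$, so $\Lambda\le2\log(2qd/\sigma)$.
\end{proof}

As in Young's theory, this choice needs a spectral estimate. However, a wrong choice never increases the error, so we can try several choices in turn.

\begin{corollary}\label{cor:free}
For $\ell=1,2,\dots$ and $j=1,\dots,\ell$, run Algorithm~\ref{alg} for $2^\ell$ iterations from the current iterate, with $\omega=2-2^{-j}$, $\Lambda=\Lambda_\ell\eqdef\log(2qd)+2\ell$ and $N=\lceil2^jd\Lambda_\ell/\tau\rceil$. For $\delta\in(0,1/2]$, put
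\[
K\eqdef d+\frac{\tau\sqrt d}{\sigma_\infty},\qquad K_\delta\eqdef K\log\frac2\delta .
\]
After $O(K_\delta\log^3(qK_\delta))$ iterations in total, $\E\norm{x^k-x^*}_\mB^2\le\delta\norm{x^0-x^*}_\mB^2$.
\end{corollary}

\begin{proof}
Take $\sigma=\sigma_\infty$, and choose $j\ge1$ with $\eps_*/2<2^{-j}\le\eps_*$. Both $2^j$ and $1/\sigma$ are at most $2K$. So if $2^\ell\ge2K$, then $j\le\ell$ and $\Lambda_\ell$ satisfies~\eqref{eq:params} with $\eps=2^{-j}$. For that run, Theorem~\ref{thm:main} holds with
\[
\gamma\ge\frac{c\,\eps_*}{2d\Lambda_\ell^2}\ge\frac{c}{4K\Lambda_\ell^2}.
\]
The other runs do not increase the error. It therefore suffices that $2^\ell\ge4K_\delta\Lambda_\ell^2/c$, which also implies $2^\ell\ge2K$. The least such $\ell$ satisfies $\ell=O(\log(qK_\delta))$ and $2^\ell=O(K_\delta\log^2(qK_\delta))$. The first $\ell$ rounds take at most $2\ell\,2^\ell$ iterations.
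\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section a \emph{run} is any sequence $e^{k+1}=(\mI-\omega_k\mZ_{i_k})e^k$ with $\omega_k\in[0,2]$. Unless stated otherwise, $i_k$ and $\omega_k$ may depend on everything, including $x^*$. From
\[
e^{k+1}-e^0=(\mI-\omega_k\mZ_{i_k})(e^k-e^0)-\omega_k\mZ_{i_k}e^0
\]
we obtain, by induction as in~\cite{BBBV},
\begin{equation}\label{eq:hybrid}
\norm{e^k-e^0}\le2\sum_{j<k}\norm{\mZ_{i_j}e^0}.
\end{equation}

\subsection{Arbitrary rules with bounded relaxation}

For $\omega_k=1$, the second bound below follows from the union bound of~\cite{Gao}.

\begin{theorem}\label{thm:anyrule}
On every system there is a unit vector $e^0\in V$ from which every run satisfies $\norm{e^k}\ge1-2k\sigma_\infty$. If all $\omega_j\le\omega<2$, then also
\[
\norm{e^k}^2\ge1-\frac{4\omega}{2-\omega}\,k\sigma_\infty^2 .
\]
\end{theorem}

\begin{proof}
Let $e^0$ attain the minimum in~\eqref{eq:sigma}. The first bound follows from~\eqref{eq:hybrid}. For the second, let $P=1-\norm{e^k}^2$. By~\eqref{eq:progress}, $P\ge(2-\omega)\sum_{j<k}\omega_j\norm{\mZ_{i_j}e^j}^2$. Hence
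\[
P\le2\ip{e^0}{e^0-e^k}=2\sum_{j<k}\omega_j\ip{\mZ_{i_j}e^0}{\mZ_{i_j}e^j}
\le2\sigma_\infty\sqrt{\omega k}\,\sqrt{\frac P{2-\omega}} .
\]
Solve for $P$.
\end{proof}

Without over-relaxation, every rule therefore needs at least $1/(8\sigma_\infty^2)$ iterations to halve the squared error from this starting point. For $\tau=1$ and $\sigma=\sigma_\infty$, the theorem matches the first term of $\gamma$ up to a factor $O(\Lambda^2)$.

\subsection{Sampling from a fixed distribution}

The standard computation of the mean error~\cite{GR,RT} shows that over-relaxation does not accelerate i.i.d.\ sampling.

\begin{theorem}\label{thm:iid}
Let the pairs $(i_k,\omega_k)$ be i.i.d.\ with any fixed distribution. On every system there is a unit vector $e^0\in V$ with $\E\norm{e^k}^2\ge1-4k\sigma_\infty^2$ for all $k$.
\end{theorem}

\begin{proof}
The symmetric matrix $\E[\omega_0\mZ_{i_0}]$ preserves $V$. Its Rayleigh quotient at the minimizer in~\eqref{eq:sigma} is at most $2\sigma_\infty^2$. So it has a unit eigenvector $e^0\in V$ with eigenvalue $\lambda\le2\sigma_\infty^2$. Then
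\[
\E\norm{e^k}^2\ge\norm{\E e^k}^2=(1-\lambda)^{2k}\ge1-2k\lambda. \qedhere
\]
\end{proof}

\subsection{Cyclic and shuffled sweeps}

Say that a run consists of \emph{sweeps of length $M$} if its consecutive blocks of $M$ pairs $(i_k,\omega_k)$ are i.i.d., with a distribution that does not depend on $e^0$. This covers cyclic SOR, symmetric SOR, random reshuffling and every schedule of period $M$. We use the matrix from the lower bound for cyclic coordinate descent in~\cite{SY}.

\begin{theorem}\label{thm:sweeps}
Let $\mu\in(0,1)$, and apply SOR to $\mA=\mu\mI+(1-\mu)\mathbf 1\mathbf 1^\top\in\R^{3\times3}$ with sweeps of length $M$. There is a unit vector $e^0$ such that $\E\norm{e^k}^2\ge1-3kM\mu$ whenever $M$ divides $k$.
\end{theorem}

\begin{proof}
Here $\mZ_i=a_ia_i^\top$, where $a_i=\mA^{1/2}\mI_{:i}$ is a unit vector. Let $\mP$ be the orthogonal projection onto the plane $\mathbf 1^\perp$. On this plane $\mA$ acts as $\mu\mI$, so $\norm{\mP a_i}=\beta\eqdef\sqrt{2\mu/3}$.

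Let $\mM$ be the expected matrix of one sweep, so that $\norm\mM\le1$. Two homogeneous linear conditions in $\R^3$ have a nonzero solution, so we can choose a unit vector $e^0\perp\mathbf 1$ with $\mM e^0\perp\mathbf 1$. Then $|\ip{a_i}{e^0}|\le\beta$, and~\eqref{eq:hybrid} gives $|\ip{a_i}{e^j}|\le(2j+1)\beta$ for all $i$ and $j$. Hence every realization of the first sweep has
\[
\norm{\mP(e^M-e^0)}\le\sum_{j<M}2(2j+1)\beta^2=2M^2\beta^2 .
\]
Since $\mM e^0-e^0$ lies in $\mathbf 1^\perp$, taking expectations gives $\norm{\mM e^0-e^0}\le2M^2\beta^2$. For $k=jM$, telescoping gives
\[
\norm{\mM^je^0-e^0}\le2jM^2\beta^2=\tfrac43kM\mu .
\]
Finally, $\E\norm{e^k}^2\ge\norm{\mM^je^0}^2\ge1-\tfrac83kM\mu$.
\end{proof}

On this family, sweeps of bounded length need $\Omega(1/\mu)$ iterations as $\mu\to0$, however they are tuned. Algorithm~\ref{alg} needs $O(\mu^{-1/2}\log^2(2/\mu))$, by Corollary~\ref{cor:sor} below. The theorem does not rule out predetermined schedules whose period grows as $\mu\to0$.

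\subsection{Dependence on the dimension}

\begin{theorem}\label{thm:dimension}
Let $d$ be even and $0<\sigma\le1/\sqrt d$. There are a $d\times d$ Kaczmarz system with $\sigma_\infty=\sigma$ and a starting point from which every run needs at least $\sqrt d/(12\sigma)$ iterations to halve the squared error. With a constant parameter $\omega\in[1,2)$, it also needs at least $d/(8(2-\omega))$ iterations. The same holds for SOR on a positive definite matrix with $\mu=d\sigma^2$.
\end{theorem}

\begin{proof}
Choose $\alpha\in(0,\pi/4]$ with $\sin\alpha=\sigma\sqrt{d/2}$. Split $\R^d$ into $d/2$ orthogonal planes, and place the two rows $(\cos\alpha,\pm\sin\alpha)$ in each. For a vector $v$ in one plane, the larger absolute residual is
\[
|v_1|\cos\alpha+|v_2|\sin\alpha\ge\norm v\sin\alpha,
\]
with equality when $v_1=0$. A unit vector in $\R^d$ has norm at least $\sqrt{2/d}$ in some plane. Hence $\sigma_\infty=\sigma$, and the minimum is attained by the vector $e^0$ that equals $(0,\sqrt{2/d})$ in every plane.

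Each iteration changes only one plane. If plane $j$ receives $k_j$ iterations, then~\eqref{eq:hybrid} shows that its squared error remains at least $(2/d)(1-4k_j\sin\alpha)$. Summing over the planes,
\[
\norm{e^k}^2\ge1-\frac{8k\sigma}{\sqrt{2d}} .
\]
This gives the first claim, since $\sqrt2/16>1/12$. With constant $\omega$, one iteration removes at most $\omega(2-\omega)\cdot2/d\le4(2-\omega)/d$ from the squared error, which gives the second.

For SOR, take the Gram matrix of these rows. Its projections $\mZ_i$ are those above up to an orthogonal change of basis, and its smallest eigenvalue is $2\sin^2\alpha=d\sigma^2$.
\end{proof}

On these systems, Theorems~\ref{thm:anyrule} and~\ref{thm:dimension} match both terms of $\gamma$ up to a factor $O(\Lambda^2)$, for every $\omega\in[3/2,2)$. Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
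\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Sampling}&\textbf{Relaxation}&\textbf{Iterations}&\textbf{Systems}&\textbf{Shown in}\\\hline\hline
Max-distance&$\omega=1$&$O(1/\sigma_\infty^2)$&all&\cite{GMMN}\\\hline
Any rule&$\omega_k\in[0,1]$&$\Omega(1/\sigma_\infty^2)$&all&Theorem~\ref{thm:anyrule}\\\hline
I.i.d.\ pairs $(i_k,\omega_k)$&$\omega_k\in[0,2]$&$\Omega(1/\sigma_\infty^2)$&all&Theorem~\ref{thm:iid}\\\hline
Accumulated residual&$\omega=2-\eps_*$&$O(\Lambda^2\sqrt d/\sigma_\infty)$&all&Corollary~\ref{cor:tuned}\\\hline
Any rule&$\omega_k\in[0,2]$&$\Omega(\sqrt d/\sigma_\infty)$&some&Theorem~\ref{thm:dimension}\\\hline
\end{tabular}
\caption{Iterations needed to halve the mean squared error from a worst-case starting point, for $\tau=1$ and $\sigma_\infty\le1/\sqrt d$.}
\label{tab}
\end{table}

\section{Implementation and computational complexity}\label{sec:cost}

We count an arithmetic operation, an elementary function or a random draw as one operation.

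\subsection{Per-iteration cost}

For $R_i^k\ne0$, let $\alpha_i=\ip{s_i}{R_i^k}/\norm{R_i^k}$ and $\beta_i^2=\norm{s_i}^2-\alpha_i^2$. Then $\norm{s_i+tR_i^k}^2=\beta_i^2+(\alpha_i+t\norm{R_i^k})^2$, so
\begin{equation}\label{eq:closed}
\theta_i=\frac{\sqrt{z_i^2-\beta_i^2}-\alpha_i}{\norm{R_i^k}},\qquad
z_i=\arcosh\left(\cosh\sqrt{\beta_i^2+(\alpha_i^+)^2}+q\,\xi_i\right).
\end{equation}
Selecting $i_k$ and updating all the $s_i$ thus takes $O(\tau q)$ operations and $O(\tau q)$ storage.

The sketched residuals can be maintained by the auxiliary update of~\cite{GMMN}, which with relaxation reads
\[
R_i^{k+1}=R_i^k-\omega\,(\mW_i\mW_{i_k}^\top)R_{i_k}^k,\qquad
x^{k+1}=x^k-\omega\,(\mB^{-1}\mA^\top\mS_{i_k}\mC_{i_k})R_{i_k}^k .
\]
If the matrices in parentheses are precomputed, as they are in~\cite{GMMN}, an iteration costs $O(\tau^2q+\tau n)$.

\subsection{Sparse matrices}\label{sec:sparse}

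For SOR, the numbers $\mW_i\mW_j^\top$ are the entries of $\mD^{-1/2}\mA\mD^{-1/2}$, so no matrix product needs to be formed. If each row of $\mA$ has at most $r$ nonzeros, an iteration changes at most $r$ residuals, including that of $i_k$.

In the continuous-time construction, the firing rate of index $i$ depends only on $s_i$ and $R_i$. Its pending firing time therefore remains valid until $R_i$ changes. We keep the pending times in a heap, and store with each $s_i$ the time of its last update. An iteration updates and redraws only the indices whose residuals change. Clearing the sums costs $O(n)$ once every $N\ge n$ iterations. The amortized cost is $O(r\log2n)$ per iteration, and the distribution of the iterates is unchanged.

\section{Summary of consequences for special cases}\label{sec:special}

\subsection{Adaptive SOR}

Let $\mA$ be symmetric positive definite, and take $\mB=\mA$, $\mS_i=\mI_{:i}$, $\tau=1$ and $q=d=n$. The matrix $\sum_i\mZ_i=\mA^{1/2}\mD^{-1}\mA^{1/2}$ has smallest eigenvalue $\mu$. A maximum is at least an average, so $\sigma_\infty^2\ge\mu/n$. Theorem~\ref{thm:main} and Corollary~\ref{cor:tuned} with $\sigma=\sqrt{\mu/n}$ give the following.

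\begin{corollary}\label{cor:sor}
Let $\mA$ be any symmetric positive definite matrix, let $x^0\in\R^n$ and $\omega\in[3/2,2)$, and set
\[
\Lambda=\log\frac{2n^{5/2}}{(2-\omega)\sqrt\mu},\qquad N=\left\lceil\frac{n\Lambda}{2-\omega}\right\rceil .
\]
If the indices in the SOR iteration~\eqref{eq:sor} are chosen by Algorithm~\ref{alg}, then
\[
\E\norm{x^k-x^*}_\mA^2\le2\exp\left(-\frac{c}{\Lambda^2}\min\left\{\frac\mu{2-\omega},\;2-\omega\right\}\frac kn\right)\norm{x^0-x^*}_\mA^2 .
\]
For $\omega=2-\min\{1/2,\sqrt\mu\}$, a relative mean squared error $\delta\le1/2$ is reached after $O\big(n\mu^{-1/2}\log^2(2n/\mu)\log(1/\delta)\big)$ coordinate updates.
\end{corollary}

By Theorem~\ref{thm:dimension}, the factor $n\mu^{-1/2}$ cannot be improved in the worst case by any order or any relaxation parameters in $[0,2]$. When $\sigma_\infty^2$ is much larger than $\mu/n$, Corollary~\ref{cor:tuned} gives a better bound. This is the regime in which the Gauss--Southwell guarantee improves on that of uniform sampling~\cite{Nutini15}.

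\subsection{Adaptive Kaczmarz and coordinate descent}

For the Kaczmarz method, take $\mB=\mI$ and $\mS_i=\mI_{:i}$, and suppose that $\mA$ has no zero rows. If $\bar\mA$ is $\mA$ with its rows normalized, then
\[
\sigma_\infty=\min_{0\ne v\in\Range(\mA^\top)}\frac{\norm{\bar\mA v}_\infty}{\norm v}.
\]
With $d=\min\{m,n\}$, Corollary~\ref{cor:tuned} gives $O((d+\sqrt d/\sigma_\infty)\log^2(2m/\sigma_\infty))$ iterations per digit. Each costs $O(m+n)$ once $\bar\mA\bar\mA^\top$ has been computed.

For coordinate descent, suppose that $\mA$ has full column rank, and take $\mB=\mA^\top\mA$ and $\mS_i=\mA_{:i}$. This is SOR on the normal equations, so Corollary~\ref{cor:sor} applies to $\mA^\top\mA$. Each iteration costs $O(n)$ once that matrix has been computed.

\section{Conclusions}

With exact projections, no sampling rule halves the squared error from every starting point in fewer than a constant times $1/\sigma_\infty^2$ iterations. Over-relaxation does not lift this barrier for i.i.d.\ sampling. Combined with a rule based on accumulated residuals, it lowers the count to $O(d+\tau\sqrt d/\sigma_\infty)$ up to logarithms, and so carries Young's rate, up to logarithms, to every positive definite matrix. We do not know whether the logarithms or the factor $\tau$ can be removed, or whether a long schedule that depends on the matrix but not on the residuals can always do equally well.

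\begin{thebibliography}{99}

\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. \emph{J. ACM}, 72, 2025.

\bibitem{BW} Z.-Z. Bai and W.-T. Wu. On greedy randomized Kaczmarz method for solving large sparse linear systems. \emph{SIAM J. Sci. Comput.}, 40, 2018.

\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.}, 26, 1997.

\bibitem{BFR} J.~Bierkens, P.~Fearnhead and G.~Roberts. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.}, 47, 2019.

\bibitem{BVD} A.~Bouchard-C\^ot\'e, S.~J. Vollmer and A.~Doucet. The bouncy particle sampler: A nonreversible rejection-free Markov chain Monte Carlo method. \emph{J. Amer. Statist. Assoc.}, 113, 2018.

\bibitem{Coleman} E.~Coleman. Residual-weighted randomized Jacobi: Sharpened bounds via residual concentration and asynchronous extension. arXiv:2606.01232, 2026.

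\bibitem{Galperin} G.~Galperin. Playing pool with $\pi$ (the number $\pi$ from a billiard point of view). \emph{Regul. Chaotic Dyn.}, 8, 2003.

\bibitem{Gao} J.~Gao. Quantum union bounds for sequential projective measurements. \emph{Phys. Rev. A}, 92, 2015.

\bibitem{GHRS} R.~M. Gower, F.~Hanzely, P.~Richt\'arik and S.~U. Stich. Accelerated stochastic matrix inversion: General theory and speeding up BFGS rules for faster second-order optimization. In \emph{NeurIPS}, 2018.

\bibitem{GMMN} R.~M. Gower, D.~Molitor, J.~Moorman and D.~Needell. Adaptive sketch-and-project methods for solving linear systems. arXiv:1909.03604, 2019.

\bibitem{GR} R.~M. Gower and P.~Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 36, 2015.

\bibitem{GO} M.~Griebel and P.~Oswald. Greedy and randomized versions of the multiplicative Schwarz method. \emph{Linear Algebra Appl.}, 437, 2012.

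\bibitem{HM} J.~Haddock and A.~Ma. Greed works: An improved analysis of sampling Kaczmarz--Motzkin. arXiv:1912.03544, 2019.

\bibitem{LS} Y.~T. Lee and A.~Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. In \emph{FOCS}, 2013.

\bibitem{LL} D.~Leventhal and A.~S. Lewis. Randomized methods for linear constraints: Convergence rates and conditioning. \emph{Math. Oper. Res.}, 35, 2010.

\bibitem{LW} J.~Liu and S.~J. Wright. An accelerated randomized Kaczmarz algorithm. \emph{Math. Comp.}, 85, 2016.

\bibitem{Locatello} F.~Locatello, A.~Raj, S.~P. Karimireddy, G.~R\"atsch, B.~Sch\"olkopf, S.~U. Stich and M.~Jaggi. On matching pursuit and coordinate descent. In \emph{ICML}, 2018.

\bibitem{LFM} H.~Lu, R.~M. Freund and V.~Mirrokni. Accelerating greedy coordinate descent methods. In \emph{ICML}, 2018.

\bibitem{MS} T.~S. Motzkin and I.~J. Schoenberg. The relaxation method for linear inequalities. \emph{Canad. J. Math.}, 6, 1954.

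\bibitem{Nesterov} Yu.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.}, 22, 2012.

\bibitem{Nutini15} J.~Nutini, M.~Schmidt, I.~H. Laradji, M.~Friedlander and H.~Koepke. Coordinate descent converges faster with the Gauss--Southwell rule than random selection. In \emph{ICML}, 2015.

\bibitem{Nutini16} J.~Nutini, B.~Sepehry, I.~Laradji, M.~Schmidt, H.~Koepke and A.~Virani. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. arXiv:1612.07838, 2016.

\bibitem{OZ} P.~Oswald and W.~Zhou. Random reordering in SOR-type methods. \emph{Numer. Math.}, 135, 2017.

\bibitem{PW} E.~A.~J.~F. Peters and G.~de~With. Rejection-free Monte Carlo sampling for general potentials. \emph{Phys. Rev. E}, 85, 2012.

\bibitem{RT} P.~Richt\'arik and M.~Tak\'a\v{c}. Stochastic reformulations of linear systems: Algorithms and convergence theory. \emph{SIAM J. Matrix Anal. Appl.}, 41, 2020.

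\bibitem{Stein1} S.~Steinerberger. A weighted randomized Kaczmarz method for solving linear systems. arXiv:2007.02910, 2020.

\bibitem{Stein2} S.~Steinerberger. Surrounding the solution of a linear system of equations from all sides. \emph{Quart. Appl. Math.}, 79, 2021.

\bibitem{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15, 2009.

\bibitem{SY} R.~Sun and Y.~Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130, 2016.

\bibitem{Varga} R.~S. Varga. \emph{Matrix Iterative Analysis}. Springer, second edition, 2000.

\bibitem{Young} D.~Young. Iterative methods for solving partial difference equations of elliptic type. \emph{Trans. Amer. Math. Soc.}, 76, 1954.

\bibitem{YD} R.~Yu and J.~Diakonikolas. Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034, 2026.

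\end{thebibliography}

\end{document}
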